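# Blind Calibration from Random Bandlimited Fields: The Critical Sensor Density

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how densely uncalibrated sensors must sample a random bandlimited field on $\mathbb R^d$ in order to calibrate themselves. Let the field have compact spectrum $\Omega$, and let each sensor have an unknown offset and $m$ further unknown calibration coefficients. With $k\ge m+2$ snapshots, the critical density is
$$D_c=\frac{k-1}{k-1-m}\,|\Omega|.$$
Above $D_c$, the readings almost surely determine the calibration up to one global gain and a bandlimited offset. Below $D_c$, they almost surely admit other calibrations. We assume that the fields and layout are stationary and ergodic, that the fields contain an arbitrarily weak Gaussian component filling the band, and that the known sensor positions include arbitrarily small independent displacements. Nonlinear calibration functions are drawn independently from a density, while affine ones may be arbitrary. Above the threshold, the network also tolerates a positive fraction of randomly located faulty sensors. For affine sensors, a local least squares estimate converges as the noise decreases and its window grows.

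## 1 Introduction

Balzano and Nowak [1] showed that a sensor network can be calibrated from routine readings when it oversamples the field it observes. Their motivating example was a bandlimited temperature field, sampled more finely than the Nyquist theorem requires. For calibrated sensors, the benchmark for such fields is Landau's [10]: stable sampling of a spectrum $\Omega$ needs at least $|\Omega|$ samples per unit volume. We ask what the corresponding density is when the sensors are uncalibrated.

The existing theory replaces the field by a vector in a finite-dimensional subspace [1, 11, 12]. This does not settle the question. A finite piece of a bandlimited field satisfies no exact linear constraint. In a periodic approximation, the calibration matrix could have the expected rank at every size while a fixed fraction of its singular values tends to zero. In addition, uniqueness requires excluding every competing calibration, and a single competitor is invisible to a count of degrees of freedom per unit volume.

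We make three contributions, under the randomness assumptions of Section 4. First, we find the critical density for every dimension and every compact spectrum, for affine and nonlinear sensors. Second, we show what happens above this density when the band is overestimated or some sensors fail. Third, we show that affine sensors can be calibrated locally from noisy data, with a window and a noise tolerance that do not depend on the size of the network.

To preview the argument, call a finite-energy change of the signals a *flex* if recalibration can hide it. Call a linear dependence among the calibration constraints a *stress*. We prove that no sensor can be both moved by a flex and involved in a stress. Above $D_c$, counting forces stresses to exist, and this eliminates all flexes. The remaining surplus of sensors is then used to eliminate competitors of infinite energy.

## 2 Problem Formulation

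Let $\Omega\subset\mathbb R^d$ be compact and symmetric about the origin, with Lebesgue measure $|\Omega|$. Frequencies refer to the exponentials $e^{2\pi i\xi\cdot z}$. Put $w(z)=(1+|z|)^{-d-1}$. Let $\mathcal B(\Omega)$ be the Hilbert space of real functions with
$$\|f\|_w^2=\int |f|^2w<\infty$$
whose distributional Fourier transform is supported in $\Omega$. It contains all bounded signals with this spectrum, and the sample paths of finite-variance stationary processes with this spectrum. Point evaluations on it are continuous.

Sensors occupy a known, locally finite set $\Lambda\subset\mathbb R^d$. They observe $k$ snapshots $x=(x_1,\dots,x_k)\in\mathcal B(\Omega)^k$.

Let $V$ be a known $(m+1)$-dimensional space of real-analytic functions on $\mathbb R$ that contains the constants, where $m\ge1$. The functions in $V$ that have positive derivative and map onto $\mathbb R$ form a convex set. We assume that its interior $V_+$ is nonempty. For example, $V$ may be the polynomials of degree at most $m$, with $m$ odd.

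Sensor $\lambda$ has an unknown calibration function $p_\lambda\in V_+$. Its readings $y_\lambda\in\mathbb R^k$ satisfy
$$x(\lambda)=p_\lambda(y_\lambda),\tag{1}$$
where functions act on vectors entry by entry. The model of [1] is the affine case $p_\lambda(y)=\alpha_\lambda y+\beta_\lambda$.

An *explanation* of the readings consists of signals $x^*\in\mathcal B(\Omega)^k$ and functions $p^*_\lambda\in V$ with $x^*(\lambda)=p_\lambda^*(y_\lambda)$ for all $\lambda$. No statistical assumption is placed on an explanation. For any $c\in\mathbb R$ and $b\in\mathcal B(\Omega)$, one explanation is
$$x_j^*=c\,x_j+b,\qquad p_\lambda^*=c\,p_\lambda+b(\lambda).\tag{2}$$
These are the global gain and in-band offset ambiguities identified in [1]. The blind calibration problem is solvable when there are no others.

## 3 Initial Observations

### 3.1 Eliminating the Calibration Functions

Define
$$U_\lambda=\{f(y_\lambda):f\in V\}\subset\mathbb R^k,$$
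and let $\Pi_\lambda$ be the orthogonal projection onto $U_\lambda^\perp$. Both can be computed from the readings. Signals $x^*$ belong to an explanation exactly when $\Pi_\lambda x^*(\lambda)=0$ for every $\lambda$.

Every $U_\lambda$ contains the all-ones vector $\mathbf 1$, so the mean snapshot is unconstrained. Let $W=\mathbf 1^\perp$, and let $X$ and $X^*$ be the projections of $x$ and $x^*$ onto $W$. The constraints become
$$\Pi_\lambda X^*(\lambda)=0,\qquad\lambda\in\Lambda.\tag{3}$$

### 3.2 Counting

For readings in general position, (3) is vacuous when $k\le m+1$. We therefore assume $k\ge m+2$ throughout. Each sensor then supplies $k-1-m$ equations, while $X^*$ has $(k-1)|\Omega|$ degrees of freedom per unit volume. The two counts balance at the density
$$D_c=\frac{k-1}{k-1-m}\,|\Omega|.\tag{4}$$

This count does not prove uniqueness. All the equations are built from the same $k$ bandlimited functions, so they are strongly related. In particular, they have the solution $X$ at every density.

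## 4 The Critical Density

### 4.1 General Conditions

**A1. Signals.** The snapshots are $x=u+g$. The field $u$ is stationary, has finite variance, and has sample paths in $\mathcal B(\Omega)^k$. The components of $g$ are independent copies of a centered stationary Gaussian field. Its spectral measure has a density $S$ and closed support $\Omega$.

**A2. Deployment.** The nominal positions form a simple point process of intensity $D\in(0,\infty)$, jointly stationary and ergodic with $u$. The set $\Lambda$ is obtained by adding i.i.d. displacements that have a density.

**A3. Sensors.** The functions $p_\lambda$ are i.i.d. with a density on $V_+$.

The field $g$, the displacements and the calibration functions are independent of each other and of the pair formed by $u$ and the nominal positions.

Assumption A1 plays the part of the randomness assumption in [1]. The field $u$ may be zero, or it may be non-Gaussian and strongly correlated between snapshots. The power of $g$ may be arbitrarily small. Assumption A2 covers Poisson deployments and randomly shifted grids with arbitrarily small jitter.

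**Theorem 1.** *Assume A1–A3 and $k\ge m+2$.*

*(a) If $D>D_c$, then almost surely every explanation has the form (2).*

*(b) If $D<D_c$, then almost surely there is an explanation with $x^*-x\in L^2$ and all $p^*_\lambda\in V_+$ whose calibration functions cannot be written as $cp_\lambda+b_\lambda$ with a common $c$ and constants $b_\lambda$.*

All proofs are in the Appendix. By part (a), any density above the Landau rate suffices once
$$k>1+\frac{mD}{D-|\Omega|}.$$
Only the measure of the spectrum enters this condition.

### 4.2 Gains and Offsets

For affine sensors, $U_\lambda=\operatorname{span}\{\mathbf 1,x(\lambda)\}$, whatever the gain and offset. Assumption A3 can therefore be dropped: the offsets and nonzero gains may be arbitrary, and may even depend on the signals.

With three snapshots the critical density is $2|\Omega|$, and with eleven it is $\frac{10}{9}|\Omega|$. For comparison, the cross-relation argument of blind deconvolution [18] observes that $X_aX_b^*-X_bX_a^*$ vanishes on $\Lambda$. Applying a sampling theorem to this function calls for density $|\Omega+\Omega|\ge2^d|\Omega|$, however large $k$ is.

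## 5 Model Error, Faults and Noise

Write $B_\varepsilon$ for the closed ball of radius $\varepsilon$ about the origin. For a compact symmetric set $\Gamma$, let $H(\Gamma)$ be the space of square-integrable $W$-valued functions with spectrum in $\Gamma$. Two vector functions $F,G$ are *parallel* if $F_aG_b=F_bG_a$ identically for all $a,b$.

### 5.1 An Overestimated Band

**Theorem 2.** *Assume A1–A3. Let $\Omega'$ be compact and symmetric, with $\Omega\subset\Omega'\subset\operatorname{conv}\Omega+B_\varepsilon$ for some $\varepsilon\ge0$. Suppose that*
$$D>D_c+(k-1)|\Omega'\setminus\Omega|.$$
*Then almost surely every explanation with signals in $\mathcal B(\Omega')$ satisfies $X^*=cX$ and $p_\lambda^*=c(\lambda)p_\lambda+b_\lambda$. Here the $b_\lambda$ are constants and the function $c$ has spectrum in $B_\varepsilon$. If $\varepsilon=0$, then $c$ is constant.*

Thus a slightly generous band turns the global gain into a slowly varying gain. This ambiguity does occur when $\Omega'=\Omega+B_\varepsilon$.

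### 5.2 Faulty Sensors

Suppose each sensor fails with probability $\phi$, independently of everything else. Failed sensors report arbitrary numbers, possibly chosen by an adversary, and we are not told which sensors failed.

**Theorem 3.** *Assume A1–A3. Let $B$ be a closed ball about the origin such that*
$$|B|>\phi D,\qquad (1-\phi)D>D_c+(k-1)|(\Omega+B)\setminus\Omega|.$$
*Almost surely, the equations $\Pi_\lambda F(\lambda)=0$ formed from the reported readings have a nonzero solution $F\in H(\Omega+B)$. For any such $F$, the $W$-valued elements of $\mathcal B(\Omega)^k$ parallel to $F$ are exactly the constant multiples of $X$.*

Whenever $D>D_c$, a suitable $B$ exists for all sufficiently small $\phi>0$.

### 5.3 Local Calibration in Noise

Consider affine sensors, and take the sensor $\lambda_0$ nearest the origin to have gain 1. Suppose the centered readings are
$$Y_\lambda=X(\lambda)/\alpha_\lambda+e_\lambda,\qquad \sum_\lambda w(\lambda)\alpha_\lambda^2|e_\lambda|^2\le\sigma^2.\tag{5}$$
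The errors are otherwise arbitrary and may include out-of-band signal. For bounded gains and random errors of variance $\sigma_0^2$, the sum has mean $O(\sigma_0^2)$.

Using only the sensors within distance $R$, minimize
$$\sum_{|\lambda|\le R}w(\lambda)\,|F(\lambda)-\gamma_\lambda Y_\lambda|^2+\sigma\|F\|_w^2\tag{6}$$
over $W$-valued $F\in\mathcal B(\Omega)^k$ and numbers $\gamma_\lambda$ with $\gamma_{\lambda_0}=1$. Call a minimizer $(\widehat X,\widehat\alpha)$. It lies in the span of the reproducing kernels at these sensors, so (6) is a finite least squares problem.

**Theorem 4.** *Assume A1, A2, affine sensors and $D>D_c$. Almost surely, as $R\to\infty$ and $\sigma\to0$, we have $\|\widehat X-X\|_w\to0$ and $\widehat\alpha_\lambda/\alpha_\lambda\to1$ for each $\lambda$. The convergence is uniform over the errors allowed by (5).*

A prescribed accuracy and confidence near the reference sensor are therefore attained with a finite $R$ and a positive $\sigma$. By stationarity, the same values work around any location, however far the network extends beyond the window.

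## 6 Related Work

Balzano and Nowak [1] introduced subspace-based blind calibration. Their count for an $r$-dimensional aperiodic DFT band with $n$ sensors is $\lceil (n-1)/(n-r)\rceil+1$ snapshots. They listed nonlinear responses, subspace error, faults and distributed calibration as open directions.

The closest sharp result we know is due to Li, Lee and Bresler [11]. For gains alone, they proved that $(n-1)/(n-r)$ snapshots suffice for almost every finite-dimensional subspace. Ling and Strohmer [12] proved noise bounds for least squares under random sensing models. Schülke, Caltagirone and Zdeborová [15] studied message passing for general sensor distortions. Lyu and Fu [14] identified unknown nonlinearities in a finite array from the full distribution of its readings. These works do not treat fields on $\mathbb R^d$.

Random sampling with calibrated sensors is studied in [2, 6, 16], and sampling at unknown locations in [9]. Poisson deployments almost surely fail a uniform sampling inequality [2], which is one reason Theorem 4 is local.

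Several ingredients of the proof are borrowed:

- Dimension per unit volume is von Neumann dimension [13]. See [4] for its use in density theorems.
- The language of flexes and stresses comes from rigidity theory. Finite gain calibration is a parallel redrawing problem in the sense of [3].
- Lemma 1 adapts an observation of Flanders [5] on matrices of bounded rank.
- The integration over a thinning parameter in Lemma 4 resembles area-theorem arguments for erasure codes [8].
- The multiplier in Theorem 3 is an analogue of the Welch–Berlekamp error locator [17].

## 7 Extensions and Future Work

We have not settled the case $D=D_c$, exact grids without jitter, or unknown sensor positions. Theorem 1(b) shows that the equations have other solutions, but it is not an error bound for a Bayesian estimator that knows the signal law. Theorem 4 gives no rate. We expect a rate to depend on how $S$ decays at the edge of the band. The additional densities required in Theorems 2 and 3 are sufficient, and we do not claim that they are optimal.

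## 8 Conclusions

Under A1–A3, the cost of using uncalibrated sensors is the factor $(k-1)/(k-1-m)$ over the Landau rate. This factor is independent of the dimension, the shape of the spectrum and the nominal layout. Any surplus density gives uniqueness among all competing signals in $\mathcal B(\Omega)$, and leaves some margin for faults and model error.

## Appendix

### A.1 Dimension per unit volume

Give the sensors independent labels, uniform on $[0,1]$. Let $\Lambda_t$ be the set of sensors with label at most $t$. Independent marking preserves ergodicity, and so does taking a product with the mixing process $g$. Hence translation-invariant events have probability zero or one.

Call a random subspace or operator *stationary* if it is a measurable function of the random data that commutes with translations. Let $Q=[0,1)^d$. For a positive stationary operator $T$ on $L^2(\mathbb R^d;\mathbb R^k)$ or $\ell^2(\Lambda;\mathbb R^k)$, put
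$$\tau(T)=\mathbb E\operatorname{Tr}(1_QT1_Q).$$
For a stationary closed subspace $E$ with projection $P_E$, put $\operatorname{Dim}E=\tau(P_E)$. For a bounded stationary operator $A$, let $\operatorname{Rank}A$ be the Dim of the closure of its range. Stationarity gives
$$\tau(A^*A)=\sum_{n\in\mathbb Z^d}\mathbb E\|1_{Q+n}A1_Q\|_{HS}^2=\sum_{n\in\mathbb Z^d}\mathbb E\|1_QA1_{Q-n}\|_{HS}^2=\tau(AA^*).$$
Apply this to the partial isometry in the polar decomposition of $A$. For $A$ defined on $E$, we obtain
$$\operatorname{Dim}E=\operatorname{Dim}\ker A+\operatorname{Rank}A.\tag{7}$$

Dim is additive on orthogonal sums and continuous along increasing unions. A subspace of Dim zero is almost surely zero. By ergodicity, a subspace of positive Dim is almost surely nonzero. Also $\operatorname{Dim}H(\Gamma)=(k-1)|\Gamma|$.

Let $a_\lambda=\#(\Lambda\cap(\lambda+B_1))^{-1/2}$. In a cube of diameter at most one, the numbers $a_\lambda^2$ sum to at most one. The Plancherel–Pólya inequality therefore gives a deterministic constant $K_\Gamma$ such that
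$$\sum_\lambda a_\lambda^2|F(\lambda)|^2\le K_\Gamma\|F\|_2^2,\qquad F\in H(\Gamma).\tag{8}$$
By (7), imposing $j$ linear conditions at each sensor of a stationary set of intensity $b$ lowers Dim by at most $jb$.

### A.2 General position, flexes and stresses

Call $y\in\mathbb R^k$ *regular* if evaluation at any $m+1$ of its entries is injective on $V$, and evaluation at any $m$ entries is injective on $\{f':f\in V\}$. The relevant determinants are nonzero analytic functions, so regular vectors form an open set of full measure. Since $x(z)$ has a density, every $y_\lambda$ is almost surely regular. Almost surely, so is $p^{-1}(x(z))$ for almost every $(z,p)$.

Write $U(z,p)=\{f(p^{-1}(x(z))):f\in V\}$. For a subspace $N\subset H(\Gamma)$, write $N(z)=\{F(z):F\in N\}$. We use the following principle.

**(G)** *The dimensions of $N(z)$, $N(z)+U(z,p)$ and $N(z)\cap U(z,p)$ are constant outside a null set of pairs $(z,p)$. If $N$ is constructed without using the displacement or calibration function of a given sensor, then that sensor's pair $(\lambda,p_\lambda)$ almost surely avoids this null set.*

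Indeed, $N(z)$, $U(z,p)$ and their sum are spanned by analytic vector functions on the connected set $\mathbb R^d\times V_+$. Each therefore has its maximal dimension almost everywhere. The second assertion follows from Fubini's theorem.

Define
$$N_t(\Gamma)=\{F\in H(\Gamma):F(\lambda)\in U_\lambda\text{ for all }\lambda\in\Lambda_t\}.$$
The space of *flexes* is $N_t=N_t(\Omega)$. It is the kernel of
$$A:H(\Omega)\to\bigoplus_{\lambda\in\Lambda_t}U_\lambda^\perp,\qquad AF=(a_\lambda\Pi_\lambda F(\lambda))_\lambda.$$
The space of *stresses* is $C_t=\ker A^*$. By (7),
$$\operatorname{Dim}N_t-\operatorname{Dim}C_t=(k-1-m)(D_c-tD).\tag{9}$$

A flex $F$ determines unique functions $f_\lambda\in V$ with $F(\lambda)=f_\lambda(y_\lambda)$. Its *slopes* are
$$\theta_{\lambda j}=f_\lambda'(y_{\lambda j})/p_\lambda'(y_{\lambda j}).$$

Fix a Euclidean norm on $V$. Choose finite numbers $\kappa_\lambda\ge1$, measurably in $(y_\lambda,p_\lambda)$, such that the ball of radius $1/\kappa_\lambda$ about $p_\lambda$ lies in $V_+$ and, for all $f\in V$,
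$$\|f\|+|f'(y_\lambda)/p'_\lambda(y_\lambda)|\le\kappa_\lambda|f(y_\lambda)|,\qquad |f(y_\lambda)|\le\kappa_\lambda\|f\|.$$
Call a flex *tame* if, for some $L$, it vanishes at every sensor of $\Lambda_t$ with $\kappa_\lambda>L$. The intensity of these sensors tends to zero as $L\to\infty$. Hence tame flexes are almost surely dense in $N_t$.

### A.3 Flexes of finite energy

**Lemma 1.** *Let $A(s)=A+sB+O(s^2)$ be stationary operators on $H(\Omega)$, with deterministic norm bounds on $B$ and on the remainder. Let $C$ be a stationary subspace orthogonal to the range of $A$, and put $T=P_CB|_{\ker A}$. Then*
$$\liminf_{s\to0,\ s\ne0}\operatorname{Rank}A(s)\ge\operatorname{Rank}A+\operatorname{Rank}T.$$

*Proof.* Fix $\eta>0$. Let $E_1$ and $E_2\subset\ker A$ be the spectral subspaces of $|A|$ and $|T|$ for $[\eta,\infty)$. Suppose $A(s)v=0$, where $v=v_1+v_2\in E_1\oplus E_2$. Then $\eta\|v_1\|\le K|s|\|v\|$ for a constant $K$. Projecting the equation onto $C$ and dividing by $s$ gives
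$$\eta\|v_2\|\le K\|v_1\|+K|s|\|v\|.$$
For small $s$, these inequalities force $v=0$. Thus $\operatorname{Rank}A(s)\ge\operatorname{Dim}E_1+\operatorname{Dim}E_2$. Now let $\eta\to0$. □

**Lemma 2.** *Fix $t\in(0,1]$. Almost surely, there are no $F\in N_t$, $\omega\in C_t$ and $\lambda\in\Lambda_t$ with both $F(\lambda)\ne0$ and $\omega_\lambda\ne0$.*

*Proof.* **Step 1: a deformation along which the rank is continuous.** Let $\tilde g$ be an independent copy of $g$. Let the $\delta_\lambda$ be independent standard Gaussian elements of $V$. Put
$$x^s=u+g\cos s+\tilde g\sin s,\qquad p_\lambda^s=p_\lambda+s\delta_\lambda.$$
Let $\Pi_\lambda(s)$ be the resulting projection, taken to be zero if $p_\lambda^s\notin V_+$. Let $A(s)$ be the resulting operator into $\ell^2(\Lambda_t;\mathbb R^k)$.

Replacing $x$ by $x^s$ leaves the law of the model unchanged. Translation is continuous in $L^1$, so the laws of $p_\lambda^s$ and $p_\lambda$ are at total variation distance $\epsilon(s)\to0$. Independently at each sensor, couple $p_\lambda^s$ with a function having the original law, so that they differ with probability $\epsilon(s)$. This yields an operator with the law of $A$ that agrees with $A(s)$ outside a set of sensors of intensity at most $D\epsilon(s)$. Therefore
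$$|\operatorname{Rank}A(s)-\operatorname{Rank}A|\le kD\epsilon(s)\to0.\tag{10}$$

**Step 2: differentiation.** Each $\Pi_\lambda(s)$ is smooth near zero, because $y_\lambda$ is regular. Write $\dot\Pi_\lambda$ for its derivative at zero. Call $\lambda$ *$M$-good* if $\Pi_\lambda$ is $C^2$ on $|s|\le1/M$ with both derivatives bounded by $M$. The intensity $b_M$ of the other sensors tends to zero.

Freeze the projections at these other sensors at their values for $s=0$. By (8), the modified family satisfies the hypotheses of Lemma 1. Let $T_M$ be its derivative. Freezing changes the rank by at most $kb_M$, so (10) and Lemma 1 give
$$\operatorname{Rank}(P_{C_t}T_M|_{N_t})\le kb_M.$$

Let $C^M$ consist of the stresses supported on $M$-good sensors. For $M'\ge M$ we have $P_{C^M}T_M=P_{C^M}T_{M'}$. This operator has rank at most $kb_{M'}$ on $N_t$ for every $M'$, so it vanishes there. The union of the $C^M$ is dense in $C_t$, since their codimensions tend to zero. We conclude that almost surely, for every flex $F$,
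$$v_F:=(a_\lambda\dot\Pi_\lambda F(\lambda))_\lambda\ \text{ is orthogonal to }C_t\text{ whenever }v_F\in\ell^2.\tag{11}$$

**Step 3: slopes map stresses to stresses.** The derivative of the deformed readings is
$$\dot y_{\lambda j}=\frac{\tilde g_j(\lambda)-\delta_\lambda(y_{\lambda j})}{p_\lambda'(y_{\lambda j})}.$$
Differentiating the identity $\Pi_\lambda(s)f_\lambda(y_\lambda(s))=0$ gives
$$\dot\Pi_\lambda F(\lambda)=-\Pi_\lambda\big[\theta_\lambda\circ(\tilde g(\lambda)-\delta_\lambda(y_\lambda))\big],$$
where $\circ$ is the entrywise product.

Condition on everything except $\tilde g$ and the $\delta_\lambda$. This fixes $N_t$ and $C_t$. Choose a tame flex $F$ and a stress $\omega$. By tameness and (8), $(a_\lambda\theta_\lambda)\in\ell^2$ and the conditional expectation of $\|v_F\|^2$ is finite. By (11), the Gaussian variable $\langle\omega,v_F\rangle$ vanishes almost surely. Its variance is
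$$\sum_j\int\Big|\sum_\lambda a_\lambda\omega_{\lambda j}\theta_{\lambda j}e^{2\pi i\xi\cdot\lambda}\Big|^2S(\xi)\,d\xi+\sum_\lambda a_\lambda^2\,\mathbb E\langle\omega_\lambda\circ\theta_\lambda,\delta_\lambda(y_\lambda)\rangle^2.$$

Vanishing of the second sum says that $\omega_\lambda\circ\theta_\lambda\in U_\lambda^\perp$. The exponential series in the first sum converge absolutely. They are therefore continuous and vanish on all of $\Omega$, so
$$\sum_\lambda a_\lambda\langle\omega_\lambda\circ\theta_\lambda,G(\lambda)\rangle=0\qquad\text{for all }G\in H(\Omega).$$
Finally, $|\theta_\lambda|\le L|F(\lambda)|$, and $F$ tends to zero at infinity. In particular $\theta$ is bounded, and $\omega\circ\theta\in C_t$.

**Step 4: localization.** Multiplication by $\theta$ is self-adjoint and preserves $C_t$. Its spectral projections therefore preserve $C_t$ as well. So the restriction of a stress to a level set $\{(\lambda,j):\theta_{\lambda j}=c\}$ is a stress.

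For $c\ne0$ this level set is finite. A finitely supported stress is zero, because each of its components defines an exponential polynomial that vanishes almost everywhere on $\Omega$, and $|\Omega|>0$. Hence $\omega\circ\theta=0$.

Suppose $\omega_\lambda\ne0$. By regularity, $\omega_\lambda$ has at least $m+2$ nonzero entries. The function $f_\lambda'$ vanishes at the corresponding readings, so $f_\lambda$ is constant. Since $F(\lambda)\in W$, we get $F(\lambda)=0$. Density extends this conclusion from tame flexes to all flexes. □

**Lemma 3.** *Fix $t\in(0,1]$.*

*(a) Almost surely, if $N_t\ne0$, then some flex is nonzero at a sensor of $\Lambda_t$.*

*(b) If $tD>D_c$, then $N_t=0$ almost surely.*

*Proof.* Let $N_t^\lambda\supset N_t$ be the space of flexes when sensor $\lambda$ is omitted. Principle (G) applies to this space and this sensor, and
$$N_t(\lambda)=N_t^\lambda(\lambda)\cap U_\lambda.\tag{12}$$

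(a) Suppose $N_t\neq0$ and all flexes vanish on $\Lambda_t$. Take a nonzero scalar component $f$ of a flex. Then $fv\in N_t$ for every $v\in W$. Hence $N_t^\lambda(z)=W$ for almost every $z$. By (G) and (12), $N_t(\lambda)=W\cap U_\lambda$. This space has dimension $m\ge1$, a contradiction.

(b) The almost-everywhere value of $\dim N_t(z)$ is translation invariant, so it equals a deterministic integer $\rho(t)$. The function $\rho$ is nonincreasing. The spaces $N_t$ decrease with $t$, so we may reduce $t$ while keeping $tD>D_c$. We can thus assume that $\rho(t')=\rho(t)$ for some $t'<t$.

If the label of $\lambda\in\Lambda_t$ exceeds $t'$, then $N_t\subset N_t^\lambda\subset N_{t'}$. In that case
$$N_t^\lambda(z)=N_t(z)\quad\text{for almost every }z.\tag{13}$$
Given $\Lambda_t$ and the unlabeled data, the labels in $\Lambda_t$ are uniform on $[0,t]$, and (13) does not depend on them. So (13) holds almost surely for every $\lambda\in\Lambda_t$.

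By (G), (12) and (13), $\dim N_t(\lambda)$ equals the almost-everywhere value of $\dim(N_t(z)\cap U(z,p))$. It is therefore the same at all sensors of $\Lambda_t$. By (9), there is a nonzero stress. Lemma 2 then gives $N_t(\lambda)=0$ at one sensor, and hence at all of them. Part (a) completes the proof. □

### A.4 Competitors of infinite energy

**Lemma 4.** *Let $\Gamma\supset\Omega$ be compact and symmetric, with $D>D_c+(k-1)|\Gamma\setminus\Omega|$. Almost surely, every $F\in N_1(\Gamma)$ is parallel to $X$.*

*Proof.* **Step 1: a further sensor would add no constraint.** Write $E_t=N_t(\Gamma)$ and $\varphi(t)=\operatorname{Dim}E_t$. For $t>D_c/D$, Lemma 3(b) shows that projection onto the frequencies $\Gamma\setminus\Omega$ is injective on $E_t$. Thus
$$\varphi(t)\le(k-1)|\Gamma\setminus\Omega|.\tag{14}$$
We claim that almost surely
$$E_1(z)\subset U(z,p)\quad\text{for almost every }(z,p).\tag{15}$$

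Otherwise, by ergodicity, (15) fails almost surely. Fix $t<1$. Since $E_t\supset E_1$, principle (G) shows that every sensor outside $\Lambda_t$ imposes a nonzero constraint on $E_t$. For each such sensor, let $r_\lambda\in E_t$ represent the first nonzero coordinate of the map $F\mapsto a_\lambda\Pi_\lambda F(\lambda)$. By (8),
$$\sum_\lambda|\langle r_\lambda,F\rangle|^2\le K_\Gamma\|F\|^2,\qquad F\in E_t.$$

The sensors with $\|r_\lambda\|\ge\eta$ have an intensity $D_\eta$ that increases to $(1-t)D$ as $\eta\to0$. Conditionally on the $r_\lambda$, each belongs to $\Lambda_{t+h}$ independently with probability $q=h/(1-t)$. Let $G$ be the Gram matrix of the selected unit vectors $r_\lambda/\|r_\lambda\|$. Then
$$\tau(G)=qD_\eta,\qquad\tau(G^2)\le qD_\eta(1+qK_\Gamma/\eta^2).$$
The selected vectors lie in $E_t$ and are orthogonal to $E_{t+h}$. The Cauchy–Schwarz inequality for the spectral measure of $G$ gives
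$$\varphi(t)-\varphi(t+h)\ge\operatorname{Rank}G\ge\frac{\tau(G)^2}{\tau(G^2)}\ge\frac{qD_\eta}{1+qK_\Gamma/\eta^2}.$$

Divide by $h$, let $h\to0$, and then let $\eta\to0$. It follows that $\varphi'(t)\le-D$ wherever the derivative exists. Since $\varphi$ is nonnegative and nonincreasing, $\varphi(t)\ge D(1-t)$. Letting $t$ decrease to $D_c/D$ in (14) contradicts the hypothesis. This proves (15).

**Step 2: varying the calibration function.** Let $F\in E_1$. For almost every $z$, we can choose $p_0$ such that $y=p_0^{-1}(x(z))$ is regular and, by continuity, $F(z)\in U(z,p)$ for all $p$ near $p_0$. Write $F(z)=f_p(p^{-1}(x(z)))$, where $f_p$ depends smoothly on $p$. Put $\theta=f_{p_0}'(y)/p_0'(y)$ and $U=U(z,p_0)$.

Differentiating in a direction $\delta\in V$ shows that $\theta\circ\delta(y)\in U$. Thus multiplication by $\theta$ preserves $U$, and hence $U^\perp$. Both spaces split over the level sets of $\theta$.

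Since $U^\perp\ne0$, regularity forces some level set to have at least $m+2$ elements. If there were a second level set, its indicator would lie in $U$, because $\mathbf 1\in U$. But a nonzero vector of $U$ has at most $m$ zero entries. So $\theta$ is a constant $c$.

Regularity now shows that $f_{p_0}-cp_0$ is constant. Therefore $F(z)=cX(z)$, with $c$ depending on $z$. By continuity, $F$ is parallel to $X$. □

We use the Paley–Wiener–Schwartz theorem [7, Theorem 7.3.1] in the following form. Let $h_\Gamma$ be the support function of a compact symmetric set $\Gamma$. A tempered function has spectrum in $\operatorname{conv}\Gamma$ exactly when it extends to an entire function on $\mathbb C^d$ bounded by
$$K(1+|\zeta|)^M e^{2\pi h_\Gamma(\operatorname{Im}\zeta)}$$
for some $K$ and $M$.

**Lemma 5.** *Let $\Omega'\subset\operatorname{conv}\Omega+B_\varepsilon$ be compact and symmetric. Almost surely, every $W$-valued $X^*\in\mathcal B(\Omega')^k$ parallel to $X$ equals $cX$, where $c$ has spectrum in $B_\varepsilon$. If $\varepsilon=0$, then $c$ is constant.*

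*Proof.* Use orthonormal coordinates on $W$, whose dimension is at least two. Conditionally on $u$, the coordinates $X_1$ and $X_2$ are independent Gaussian entire functions.

Given $X_1$, choose a point on each of the countably many irreducible components of its zero set. Almost surely $X_2$ vanishes at none of them. The common zero set of $X_1$ and $X_2$ is therefore empty or has codimension at least two. Outside this set, $c=X_1^*/X_1=X_2^*/X_2$ is holomorphic. By Riemann's second extension theorem, $c$ is entire, and $X^*=cX$.

Put
$$\Sigma(\zeta)^2=\mathbb E|g_1(\zeta)|^2=\int e^{-4\pi\xi\cdot\operatorname{Im}\zeta}S(\xi)\,d\xi.$$
For each $\eta>0$, balls of radius $\eta$ centered in $\Omega$ have spectral mass bounded below. Hence, for some $c_\eta>0$,
$$\Sigma(\zeta)\ge c_\eta\, e^{2\pi(h_\Omega(\operatorname{Im}\zeta)-\eta|\operatorname{Im}\zeta|)}.$$
The real or the imaginary part of $g_1(\zeta)$ has variance at least $\Sigma(\zeta)^2/2$. Thus $\mathbb E(\Sigma(\zeta)/|X_1(\zeta)|)^{1/2}$ is bounded by an absolute constant. Almost surely, then,
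$$\int_{\mathbb C^d}\frac{(\Sigma/|X_1|)^{1/2}}{(1+|\zeta|)^{2d+1}}<\infty,\qquad\int_{\mathbb R^d}\frac{|X_1|^{-1/2}}{(1+|z|)^{d+1/8}}<\infty.\tag{16}$$

The function
$$|c|^{1/2}=(|X_1^*|/\Sigma)^{1/2}(\Sigma/|X_1|)^{1/2}$$
is subharmonic, so it is at most its average over a unit ball. Bound the first factor using Paley–Wiener–Schwartz, and the average of the second using (16). This gives
$$|c(\zeta)|\le K_\eta(1+|\zeta|)^{M}e^{2\pi(\varepsilon+\eta)|\operatorname{Im}\zeta|}.$$
Since $\eta$ is arbitrary, $c$ has spectrum in $B_\varepsilon$.

If $\varepsilon=0$, then $c$ is a polynomial. Hölder's inequality and (16) give
$$\int\frac{|c|^{2/5}}{(1+|z|)^{d+3/10}}\le\|X_1^*\|_w^{2/5}\left(\int\frac{|X_1|^{-1/2}}{(1+|z|)^{d+1/8}}\right)^{4/5}<\infty.$$
A nonconstant polynomial grows at least linearly on some open cone, which would make the left side infinite. So $c$ is constant. □

### A.5 Proofs of the theorems

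**Theorems 1(a) and 2.**

*Proof.* By compactness, $\Gamma=\Omega'+B_\eta$ satisfies the hypothesis of Lemma 4 for small $\eta>0$. Fix a nonzero real Schwartz function $\psi$ with spectrum in $B_\eta$.

For any explanation, $X^*$ has polynomial growth and satisfies (3). Hence $\psi X^*\in N_1(\Gamma)$. Since $\psi\neq0$ almost everywhere, Lemma 4 shows that $X^*$ is parallel to $X$. Lemma 5 gives $X^*=cX$, with $c$ as stated.

The function $p_\lambda^*-c(\lambda)p_\lambda$ now takes a single value on the entries of $y_\lambda$. By regularity, it is constant. This proves Theorem 2.

For Theorem 1(a), take $\Omega'=\Omega$ and $\varepsilon=0$. Then (2) holds with $b=k^{-1}\sum_j(x_j^*-cx_j)$. □

**Theorem 1(b).**

*Proof.* By (9), $N_1\ne0$ almost surely. By Lemma 3(a) and density, some tame flex $F$ is nonzero at a sensor. Let $L$ be its tameness bound, and scale $F$ so that $\sup|F|<L^{-2}$. Then $\|f_\lambda\|<1/\kappa_\lambda$ for every $\lambda$. Thus
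$$x^*=x+F,\qquad p_\lambda^*=p_\lambda+f_\lambda\in V_+$$
is an explanation.

If $p_\lambda^*=cp_\lambda+b_\lambda$ for all $\lambda$, then $F(\lambda)=(c-1)X(\lambda)$ for all $\lambda$. The left side tends to zero at infinity, whereas $|X(\lambda)|>1$ at infinitely many sensors by ergodicity. So $c=1$ and $F$ vanishes on $\Lambda$, a contradiction. □

**Theorem 3.**

*Proof.* Choose a smaller concentric ball $B'\subset B$ with $|B'|>\phi D$. By (7), there is almost surely a nonzero scalar $\psi_1\in L^2$ with spectrum in $B'$ that vanishes at every failed sensor. Take a nonzero real Schwartz function $\psi_2$ with spectrum in a sufficiently small ball. Then $\psi_1\psi_2X\in H(\Omega+B)$ is a nonzero solution, whatever the failed sensors report.

The working sensors satisfy A1–A3 with intensity $(1-\phi)D$. By Lemma 4 applied to them, every solution $F$ is parallel to $X$. If $F\neq0$, then both $F$ and $X$ are nonzero almost everywhere, so a function is parallel to one exactly when it is parallel to the other. Lemma 5 with $\Omega'=\Omega$ finishes the proof. □

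**Theorem 4.**

*Proof.* Work on the event that Theorem 1(a) holds and $X(\lambda)\ne0$ for all $\lambda$. Take any sequence with $R\to\infty$ and $\sigma\to0$, together with any errors satisfying (5).

At the true signal and gains, the objective (6) is at most $\sigma^2+\sigma\|X\|_w^2$. Consequently
$$\|\widehat X\|_w^2\le\|X\|_w^2+\sigma,\qquad \widehat X(\lambda)-\widehat\alpha_\lambda Y_\lambda\to0\quad\text{for each }\lambda.$$

Let $X^*$ be a weak subsequential limit of $\widehat X$. Point evaluations converge along this subsequence, and $Y_\lambda\to X(\lambda)/\alpha_\lambda\ne0$. Hence each $X^*(\lambda)$ is a multiple of $X(\lambda)$, and $X^*(\lambda_0)=X(\lambda_0)$. Theorem 1(a) gives $X^*=X$.

The whole sequence therefore converges weakly to $X$, and the norm bound makes the convergence strong. It follows that $\widehat\alpha_\lambda\to\alpha_\lambda$ for each $\lambda$. Since the sequence of errors was arbitrary, the convergence is uniform over (5). □
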